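\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\begin{center}
\textbf{\Large D-Optimal Design for the Rasch Counts Model\\[2mm]
with Binary Predictors of Moderate or Weak Effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study locally $D$-optimal designs for the Rasch Poisson and Poisson-Gamma counts models with $K$ binary item features. Gra{\ss}hoff, Holling and Schwabe proved that the design using at most one feature per item is optimal exactly when an index $\gamma_{jk}$ of joint effect size is at least $2$ for every pair of features. Their theorem does not describe the optimal design once a single pair misses this bound. We show that the same pairwise rule governs the optimal design on the larger region where all $\gamma_{jk}\ge 1/2$. There the optimal design is unique, no item has three or more features, and two features are combined only if $\gamma_{jk}<2$. The bound $1/2$ cannot be lowered to $0.357$. For arbitrary effects, we prove that a feature which meets the bound $2$ with every other feature splits off from the design problem. We also give the optimal design explicitly when one effect is unrestricted. Finally, if all $\gamma_{jk}\ge\gamma>0$, the largest number of features needed in an item is of exact order $\gamma^{-1/2}$ as $\gamma\to0$, uniformly in $K$.
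\end{abstract}

\noindent
\textbf{Key Words:} optimal design, Rasch Poisson counts model, Rasch Poisson-Gamma counts model, non-saturated design, item response theory

\section{Introduction}

Many ability tests record a count, such as the number of tasks solved in a fixed time. Rasch (1960) modelled such a score by a Poisson variable whose mean is the product of the ability of the person and the easiness of the item. Gamma distributed abilities lead to the Poisson-Gamma version of the model (see Verhelst \& Kamphuis, 2009). When items are generated by rules, as in the speed test of Doebler and Holling (2016), the easiness depends on which of $K$ features an item has. To calibrate the test, one must decide how often to present each of the $2^K$ possible items.

Gra{\ss}hoff, Holling and Schwabe (2018) solved this problem for strong effects. Their design $\xi_0$ gives equal weight to the item without features and to the $K$ items with one feature. They proved that $\xi_0$ is locally $D$-optimal if and only if one inequality holds for each pair of features. In the Poisson model this is guaranteed if every feature multiplies the easiness by at most $0.414$. They note that such a reduction may be unrealistic for elementary cognitive operations.

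As an illustration, take a Poisson model with ten features. Suppose three of them multiply the easiness by $0.55$, $0.50$ and $0.45$, and each of the other seven by $0.25$. The known theorem says that $\xi_0$ is not optimal, but it rules out none of the $1024$ items. The results below show that the optimal design is unique and uses at most $14$ specified items. Each of the seven strong features appears only on its own, with weight exactly $1/11$.

Earlier analytic work has mostly dealt with two features or with saturated designs, which have as many support points as there are parameters. Gra{\ss}hoff et al.\ (2013, 2016) treated $K=2$, and Tong, Volkmer and Yang (2014) found the optimal weights for two binary factors in any generalized linear model. Saturated designs were studied for $K=3$ by Gra{\ss}hoff et al.\ (2015), and for models with interactions by Kahle, Oelbermann and Schwabe (2016). Yang and Mandal (2015) gave general optimality conditions, one for each candidate setting, together with algorithms. For continuous predictors, saturated optimal designs were obtained by Russell, Woods, Lewis and Eccleston (2009) and by Schmidt and Schwabe (2017).

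Outside the optimality region of $\xi_0$ there is in general no closed-form candidate to insert into the equivalence theorem. We therefore derive an identity that holds for every optimal design, and read off the possible support points from it. Unlike the screening rule of Harman and Pronzato (2007), the resulting rules depend on the parameters alone and need no trial design.

Sections 2 and 3 fix the model and the design criterion. Section 4 presents the results, and Section 5 discusses what remains open. All theorems are proved in the appendix.

\section{The Rasch counts model}

An item is a vector $\x=(x_1,\dots,x_K)^\top\in\{0,1\}^K$, where $x_k=1$ means that feature $k$ is present and $K\ge2$. We write $|\x|$ for its number of features. The basic item is $\x_0=\mathbf 0$, and $\x_k$ is the item with feature $k$ only. The easiness of $\x$ is
\[
\sigma=\exp(\f(\x)^\top\bb),\qquad \f(\x)=(1,x_1,\dots,x_K)^\top ,
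\]
with $p=K+1$ unknown parameters $\bb=(\beta_0,\dots,\beta_K)^\top$. We assume $\beta_k\le0$ for $k\ge1$. This can always be arranged by exchanging the two levels of a feature.

Given the ability $\theta$, the score is Poisson with mean $\theta\sigma$. In the Poisson-Gamma model $\theta$ is Gamma distributed with known shape $a$ and scale $b$, and each respondent answers one item. The Poisson model with known ability is the limit $b\to0$ with $ab$ fixed. It is included throughout as the case $b=0$.

\section{Information and design}

Put $z_k=\exp(-\beta_k)\ge1$ and $u_k=z_k-1$. Up to a constant factor, one observation at $\x$ has Fisher information $\f(\x)\f(\x)^\top/q(\x)$, with inverse weight function
\[
q(\x)=b+\prod_{k=1}^K z_k^{x_k}.
\]
Here we have taken $\beta_0=0$. For another intercept, replace $b$ by $b\exp(\beta_0)$. We abbreviate $q_0=b+1$, $q_j=b+z_j$ and $q_{jk}=b+z_jz_k$.

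A design $\xi$ assigns weights $w_\x\ge0$ with sum one to the items. Its information matrix is $\M(\xi)=\sum_\x w_\x\f(\x)\f(\x)^\top/q(\x)$. The design is locally $D$-optimal at $\bb$, or \emph{optimal} for short, if it maximizes $\det\M(\xi)$. Optimal designs exist, and they all share one nonsingular information matrix. By the equivalence theorem (Kiefer \& Wolfowitz, 1960; Silvey, 1980), a design with nonsingular information matrix is optimal if and only if
\begin{equation}\label{kw}
\f(\x)^\top\M(\xi)^{-1}\f(\x)\le p\,q(\x)
\end{equation}
for all items $\x$. In that case equality holds on its support.

We also use a standard consequence. \emph{If $\xi$ satisfies \eqref{kw} on the support of some optimal design $\xi^*$, then $\xi$ is optimal.} Indeed, $\mathrm{tr}(\M(\xi)^{-1}\M(\xi^*))\le p$, so the inequality between arithmetic and geometric means gives $\det\M(\xi^*)\le\det\M(\xi)$. Every restriction on the support of optimal designs thus reduces the number of conditions to be checked.

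\section{Optimal design for binary predictors of moderate or weak effect}

For two different features define the index
\[
\gamma_{jk}=\frac{q_{jk}-q_j-q_k+q_0}{q_0}=\frac{u_ju_k}{1+b}.
\]
Theorem 1 of Gra{\ss}hoff et al.\ (2018) states that the uniform design $\xi_0$ on $\x_0,\dots,\x_K$ is optimal if and only if all pairs satisfy
\begin{equation}\label{old}
q_0+q_j+q_k\le q_{jk},\qquad\text{that is,}\qquad \gamma_{jk}\ge2 .
\end{equation}
Our starting point is a property of the optimal design that needs no assumption on the size of the effects.

\head{Lemma 1.} \textit{Every optimal design $\xi^*$ satisfies, for all features $j\ne k$,
\[
[\M(\xi^*)^{-1}]_{jj}\le p\,(q_0+q_j),\qquad [\M(\xi^*)^{-1}]_{jk}\le p\,q_0 .
\]}

The right-hand sides are the corresponding entries of $\M(\xi_0)^{-1}$. So the asymptotic covariance matrix of the estimated effects never exceeds that under $\xi_0$ in any entry. The identity behind Lemma 1 leads to our main result. Let $\mathcal X(\bb)$ consist of $\x_0,\dots,\x_K$ and of those two-feature items $\x_j+\x_k$ for which \eqref{old} fails.

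\head{Theorem 1.} \textit{In the Poisson or Poisson-Gamma Rasch counts model, suppose that all pairs of features satisfy
\begin{equation}\label{new}
q_j+q_k-\tfrac12q_0\le q_{jk},\qquad\text{that is,}\qquad\gamma_{jk}\ge\tfrac12 .
\end{equation}
Then the optimal design is unique, and its support is contained in $\mathcal X(\bb)$. An arbitrary design with nonsingular information matrix is optimal if and only if it satisfies \eqref{kw} for all $\x\in\mathcal X(\bb)$.}
\medskip

If \eqref{old} holds for every pair, then $\mathcal X(\bb)$ has only $p$ elements. The optimal weights are then equal, and we recover the optimality of $\xi_0$. Theorem 1 extends the reduction to pairs in two respects: the bound on $\gamma_{jk}$ is four times smaller, and the criterion applies to every design. In the Poisson model \eqref{new} holds whenever all easiness factors $\exp(\beta_k)$ are at most $2-\sqrt2\approx0.586$, compared with $\sqrt2-1\approx0.414$ for \eqref{old}.

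The threshold $2$ in the definition of $\mathcal X(\bb)$ cannot be lowered. If \eqref{new} holds and exactly one pair violates \eqref{old}, then $\xi_0$ is not optimal, so that pair must be used.

In the next result the remaining effects may be arbitrarily weak or zero.

\head{Theorem 2.} \textit{Let $\beta_1,\dots,\beta_K\le0$ be arbitrary.}
\begin{itemize}
\item[(a)] \textit{Suppose $\gamma_{jk}\ge2$ for one fixed feature $j$ and all $k\ne j$. Then the optimal designs are exactly those which give weight $1/(K+1)$ to $\x_j$ and distribute the remaining weight, on items without feature $j$, in proportion to an optimal design for the other $K-1$ features.}
\item[(b)] \textit{If $\gamma_{jk}\ge3$ for one pair, then no optimal design uses an item that has both of these features.}
\item[(c)] \textit{If $\gamma_{jk}\ge1$ for one fixed $j$ and all $k\ne j$, then every optimal design uses $\x_j$.}
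\end{itemize}

Part (a) is a feature-by-feature form of the theorem of Gra{\ss}hoff et al.\ (2018), with the same sharp constant. Applying it repeatedly yields $\xi_0$ when \eqref{old} holds for all pairs. In general it removes the strong features from the problem one at a time. In the introductory example $\gamma_{12}\approx0.82$, $\gamma_{13}=1$ and $\gamma_{23}\approx1.22$, while all other indices exceed $2.4$. The claims made there follow from Theorems 1 and 2(a).

When only one feature, say the first, is weak, the weights can be written down. Let $I=\{0,2,\dots,K\}$ and $z_0=1$. For $i\in I$ and $u_1<\eta<(\sqrt{q_0}+\sqrt{q_1})^2$ put
\[
\pi_i=\tfrac12\max\{0,\,1-z_iu_1/\eta\},\qquad V_i=(q_i-\eta\pi_i^2)^{-1},
\]
and consider the equation
\begin{equation}\label{eta}
\eta\sum_{i\in I}V_i\,\pi_i(1-\pi_i)=1 .
\end{equation}

\head{Theorem 3.} \textit{Equation \eqref{eta} has exactly one root $\eta$ in the given interval. At this root the weights
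\[
w_{\x_i}=\frac{q_iV_i(1-\pi_i)}{K+1},\qquad
w_{\x_i+\x_1}=\frac{(q_i+z_iu_1)V_i\pi_i}{K+1},\qquad i\in I,
\]
define a design $\xi_1$. It is optimal if and only if
\begin{equation}\label{star}
q_0+q_j+q_k-2\eta\,(\pi_0\pi_j+\pi_0\pi_k-\pi_j\pi_k)\le q_{jk}
\end{equation}
for all $2\le j<k\le K$. In particular, if \eqref{old} holds for the pairs not containing feature~1, then $\xi_1$ is optimal for every $\beta_1\le0$.}
\medskip

If also $\gamma_{1j}\ge2$ for all $j\ge2$, the root is $\eta=2q_0+u_1$ and $\pi_j=0$ for $j\ge2$. Then $\xi_1=\xi_0$, and \eqref{star} becomes \eqref{old}. For an example at the other extreme, take $b=0$, $K=5$, $\beta_1=0$ and $z_2=\dots=z_5=3$. Then $\eta=4/3$, the items $\x_0$ and $\x_1$ have weight $1/8$ each, and the other eight items of $\xi_1$ have weight $3/32$ each. A comparable reduction to one scalar equation was obtained by Tong et al.\ (2014) for problems with $p+1$ candidate settings.

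Our last result covers every $\bb$ with nonzero effects. It also shows how far Theorem 1 could be extended at most.

\head{Theorem 4.} \textit{Let $\gamma>0$.}
\begin{itemize}
\item[(a)] \textit{If $\gamma_{jk}\ge\gamma$ for all pairs, then optimal designs use only items with $|\x|<4+3/\sqrt\gamma$. Hence \eqref{kw} need only be checked for these items.}
\item[(b)] \textit{Let $b=0$ and $z_1=\dots=z_K=1+\sqrt\gamma$, so that all $\gamma_{jk}=\gamma$. For all sufficiently large $K$, every optimal design uses an item with $|\x|\ge1/\sqrt\gamma$.}
\item[(c)] \textit{In the setting of (b), suppose $6\gamma+4\gamma^{3/2}<3$, which holds for $\gamma\le0.357$. For all sufficiently large $K$, some non-optimal design satisfies \eqref{kw} for all $|\x|\le2$, and every optimal design uses an item with $|\x|\ge3$.}
\end{itemize}

\section{Discussion}

The pairwise condition \eqref{old} was introduced as a test for one particular design. The results above show that it also determines which features may be combined when that design is no longer optimal. Under \eqref{new}, an optimization over $2^K$ weights reduces to one over at most $1+K(K+1)/2$ weights. For any fixed positive lower bound on the indices $\gamma_{jk}$, the number of relevant items is polynomial in $K$.

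Two gaps remain. First, we have not determined the smallest constant that can replace $1/2$ in Theorem 1. It lies between $0.357$ and $1/2$. In terms of a common bound on the easiness factors in the Poisson model, the theorem holds up to $0.585$ and fails at $0.626$.

Second, one may ask whether $\gamma_{jk}\ge2$ for a single pair always keeps these two features apart. We have proved this under \eqref{new}, and also when one of the two features satisfies \eqref{old} with all the others. Without such an assumption we obtain the conclusion only for $\gamma_{jk}\ge3$.

\section*{Appendix: Proofs}

We identify an item with its set $S\subseteq\{1,\dots,K\}$ of features and write $z^S=\prod_{k\in S}z_k$ and $u^S=\prod_{k\in S}u_k$. Thus $q(S)=b+z^S\le q_0z^S$ and $z^S=\sum_{T\subseteq S}u^T$. With the unit vectors $\e_0,\dots,\e_K$ of $\mathbb R^p$, the regression vector of $S$ is $\f_S=\e_0+\sum_{k\in S}\e_k$.

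For a design with nonsingular information matrix put
\[
v_S=\frac{p\,w_S}{q(S)},\qquad \A=p\,\M(\xi)=\sum_Sv_S\f_S\f_S^\top,\qquad
\langle\av,\av'\rangle=\av^\top\A^{-1}\av' .
\]
All norms refer to this inner product. Let
\[
h_{jk}=\langle\e_j,\e_k\rangle,\qquad P(S)=\|\f_S\|^2,\qquad g(S)=q(S)-P(S).
\]
We write $g_0$, $g_j$ and $g_{jk}$ for the values of $g$ at $\emptyset$, $\{j\}$ and $\{j,k\}$. Note that $g_0=q_0-h_{00}<q_0$. Condition \eqref{kw} reads $g(S)\ge0$. Hence an optimal design has $g\ge0$ everywhere and $g=0$ on its support.

Two identities hold for every such design. For $j\neq k$ and $j,k\notin T$, taking a second difference gives
\begin{equation}\label{second}
g(T\cup\{j,k\})=g(T\cup\{j\})+g(T\cup\{k\})-g(T)+u_ju_kz^T-2h_{jk}.
\end{equation}
For $|S|=s\ge2$ we have
\begin{equation}\label{interp}
g(S)=\sum_{\{j,k\}\subseteq S}g_{jk}-(s-2)\sum_{j\in S}g_j+\binom{s-1}{2}g_0+\sum_{T\subseteq S,\ |T|\ge3}u^T .
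\end{equation}
To see \eqref{interp}, expand $g$ in squarefree monomials of $x_1,\dots,x_K$. The first three terms reproduce each monomial of degree at most two. The monomials of higher degree come from $q$ alone and have coefficients $u^T$.

\head{Proof of Lemma 1}

Consider an optimal design and a feature $j$. Draw an item $S\ni j$ with probability $v_S/A_{jj}$, let $T=S\setminus\{j\}$, and denote expectation by $\E_j$. Put $\rr_j=\E_j\f_T$. The $j$th coordinate of $\rr_j$ is zero, and $\rr_j+\e_j=\A\e_j/A_{jj}$. Therefore
\begin{equation}\label{dual}
\langle\rr_j+\e_j,\av\rangle=a_j/A_{jj}\qquad\text{for all }\av\in\mathbb R^p .
\end{equation}
If $a_j=0$, the decomposition $\av+\e_j=(\av-\rr_j)+(\rr_j+\e_j)$ is orthogonal, so
\begin{equation}\label{pyth}
\|\av+\e_j\|^2=\|\av-\rr_j\|^2+1/A_{jj}.
\end{equation}

Take $\av=\f_T$ and average. Since $\E_j\|\f_T-\rr_j\|^2=\E_jP(T)-\|\rr_j\|^2$, we get
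\[
\E_j[P(T\cup\{j\})-P(T)]=1/A_{jj}-\|\rr_j\|^2 .
\]
The item $T\cup\{j\}$ is a support point, so the difference in brackets equals $u_jz^T+g(T)$. On the other hand, $\av=\e_0$ in \eqref{pyth} gives
\[
q_0+u_j-g_j=\|\rr_j-\e_0\|^2+1/A_{jj}.
\]
Eliminating $1/A_{jj}$ yields the basic identity
\begin{equation}\label{key}
\|\rr_j\|^2+\|\rr_j-\e_0\|^2+g_j+\E_j\,g(T)+u_j\E_j(z^T-1)=q_0 .
\end{equation}
All five terms on the left are nonnegative. In particular $\|\rr_j\|^2\le q_0$. The equation preceding \eqref{key} also shows $1/A_{jj}\le q_j$. Hence \eqref{pyth} with $\av=\mathbf 0$ gives
\[
h_{jj}=\|\rr_j\|^2+1/A_{jj}\le q_0+q_j .
\]

For a feature $k\ne j$, \eqref{dual} gives $h_{jk}=-\langle\rr_j,\e_k\rangle$. The $k$th coordinate of $\rr_j$ is $A_{jk}/A_{jj}$, so \eqref{dual} applied to feature $k$ gives $\langle\rr_j,\rr_k+\e_k\rangle=A_{jk}/(A_{jj}A_{kk})$. Thus
\begin{equation}\label{cov}
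h_{jk}=\langle\rr_j,\rr_k\rangle-\frac{A_{jk}}{A_{jj}A_{kk}},\qquad h_{0j}=-\langle\e_0,\rr_j\rangle,
\end{equation}
where the second equation is \eqref{dual} with $\av=\e_0$. As $A_{jk}\ge0$, the Cauchy--Schwarz inequality gives $h_{jk}\le q_0$. The lemma follows from $\M^{-1}=p\,\A^{-1}$. \hfill$\Box$

\head{Proof of Theorem 1}

Consider any optimal design. By \eqref{new} we have $u_ju_k\ge q_0/2$. Since $q_0\ge1$, any three features satisfy
\begin{equation}\label{triple}
u_ju_ku_l\ge(q_0/2)^{3/2}\geq q_0/\sqrt8>q_0/3 .
\end{equation}

\emph{Step 1: one-feature items.} Put $\cc_j=\rr_j-\e_0/2$, so that
\[
\|\rr_j\|^2+\|\rr_j-\e_0\|^2=2\|\cc_j\|^2+h_{00}/2 .
\]
If $g_j>0$, then $\{j\}$ is not a support point. The set $T$ in \eqref{key} is then never empty, and $u_j(z^T-1)\ge q_0/2$. Hence
\begin{equation}\label{single}
g_j+2\|\cc_j\|^2\le g_0/2\qquad\text{whenever }g_j>0 .
\end{equation}
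In particular, $g_j\le g_0/2$ for every $j$.

\emph{Step 2: no item has four or more features.} For $s=|S|\ge4$, Step 1 together with \eqref{interp} and \eqref{triple} gives
\[
g(S)\ge-\frac{s-2}{2}\,g_0+\binom s3\frac{q_0}3\ge(s-2)\Bigl(\frac23q_0-\frac12g_0\Bigr)>0 .
\]

\emph{Step 3: no item has three features.} Suppose $g(S)=0$ for $S=\{1,2,3\}$, say. Sums in this step run over the features or the pairs in $S$. Put $U=u_1u_2u_3$ and $G=g_1+g_2+g_3$. By \eqref{interp},
\begin{equation}\label{three}
0=\sum g_{jk}-G+g_0+U,
\end{equation}
so $G\ge g_0+U$. Each $g_j$ is at most $g_0/2$, so each is at least $U>0$. Thus \eqref{single} applies to all three features, and summing it gives
\[
2\sum\|\cc_j\|^2\le\tfrac32g_0-G\le\tfrac12g_0-U .
\]
With $U>q_0/3$ and $g_0<q_0$ we obtain
\begin{equation}\label{small}
\sum\|\cc_j\|^2<q_0/12,\qquad h_{00}=q_0-g_0\le q_0-2U<q_0/3 .
\end{equation}
Now insert \eqref{second} with $T=\emptyset$ into \eqref{three}. This gives the lower bound
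\[
2\sum h_{jk}=G-2g_0+U+\sum u_ju_k\ge-g_0+2U+\tfrac32q_0>h_{00}+\tfrac76q_0 .
\]
For an upper bound use \eqref{cov}, the inequality $\|\rr_j\|^2\le2\|\cc_j\|^2+h_{00}/2$, and \eqref{small}:
\[
2\sum h_{jk}\le2\sum\|\rr_j\|^2\le4\sum\|\cc_j\|^2+3h_{00}<\tfrac13q_0+3h_{00}.
\]
The two bounds force $h_{00}>5q_0/12$, which contradicts \eqref{small}.

\emph{Step 4: two-feature items.} For every feature $l$, \eqref{key} and \eqref{cov} give
\[
2\|\rr_l\|^2+h_{00}+2h_{0l}\le q_0,\qquad 2h_{0l}\le\|\rr_l\|^2+h_{00}.
\]
Hence $4h_{0l}\le q_0$, and so $2h_{0l}\le u_ju_l$ for all $j\ne l$. Since $\rr_j-\e_0=\E_j\sum_{l\in T}\e_l$ and $\sum_{l\in T}u_l\le z^T-1$, it follows that
\[
2\langle\e_0,\rr_j-\e_0\rangle\le u_j\E_j(z^T-1).
\]
By \eqref{key}, every feature $j$ therefore satisfies
\begin{equation}\label{rbound}
2\|\rr_j\|^2-h_{00}=\|\rr_j\|^2+\|\rr_j-\e_0\|^2+2\langle\e_0,\rr_j-\e_0\rangle\le q_0 .
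\end{equation}
Let $\{j,k\}$ be a support point. Then $g_{jk}=0$ and $A_{jk}>0$. By \eqref{second}, \eqref{cov} and \eqref{rbound},
\[
u_ju_k\le g_0+2h_{jk}<g_0+\|\rr_j\|^2+\|\rr_k\|^2\le g_0+q_0+h_{00}=2q_0 .
\]
Thus $\gamma_{jk}<2$, and the support is contained in $\mathcal X(\bb)$.

\emph{Step 5: uniqueness and the criterion.} For a design with at most two features per item,
\[
A_{jk}=v_{\{j,k\}},\qquad A_{jj}=v_{\{j\}}+\sum_{k\ne j}v_{\{j,k\}},\qquad A_{00}=\sum_Sv_S .
\]
So $\A$ determines the weights. All optimal designs have the same $\A$, which proves uniqueness. The optimality criterion follows from the last paragraph of Section 3. \hfill$\Box$

\head{Proof of Theorem 2}

(a) Let $j=K$. Take an optimal design for the first $K-1$ features, with matrix $\A'$ and norm $\|\cdot\|'$, and combine it with $\x_K$ as stated. The numbers $v_S$ with $K\notin S$ are unchanged, and $v_{\{K\}}=1/q_K$. In the basis $\e_0,\dots,\e_{K-1},\f_{\{K\}}$ the matrix $\A$ is block diagonal with blocks $\A'$ and $1/q_K$.

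Let $K\notin T$. Then $g(T)\ge0$ by optimality in the smaller model. Since $\f_{T\cup\{K\}}=\f_{\{K\}}+(\f_T-\e_0)$, we also have
\[
g(T\cup\{K\})=z_K(z^T-1)-(\|\f_T-\e_0\|')^2 .
\]
This vanishes for $T=\emptyset$. For $T=\{l\}$ we use Lemma 1 in the smaller model (its diagonal bound also holds for a single feature):
\[
(\|\e_l\|')^2\le2q_0+u_l\le u_Ku_l+u_l=z_Ku_l .
\]
For $|T|\ge2$, the triangle inequality and $q(T)\le q_0z^T$ give
\[
(\|\f_T-\e_0\|')^2\le\bigl(\sqrt{q(T)}+\sqrt{q_0}\bigr)^2\le z^T-1+2q_0\bigl(\sqrt{z^T}+1\bigr).
\]
Here $\sqrt{z^T}\ge\min_{l\in T}z_l$, so $u_K(\sqrt{z^T}-1)\ge2q_0$. The right-hand side is therefore at most $z_K(z^T-1)$. Thus $g\ge0$ everywhere, and the combined design is optimal.

Conversely, every optimal design has this same matrix $\A$. As $A_{lK}=0$ for $1\le l<K$, feature $K$ occurs only in $\x_K$. As $A_{KK}=1/q_K$, this item has weight $1/(K+1)$. The other items contribute exactly $\A'$, so they form an optimal design for the smaller model.

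(b) Let $j,k\notin T$. Use \eqref{second} with $g\ge0$, $g(T)<q(T)\le q_0z^T$, and $h_{jk}\le q_0$ from Lemma 1. This gives
\[
g(T\cup\{j,k\})>-q_0z^T+3q_0z^T-2q_0\ge0 ,
\]
so $T\cup\{j,k\}$ is not a support point.

(c) If $\{j\}$ were not a support point, the last term on the left of \eqref{key} would be at least $q_0$. This would force both $\rr_j=\mathbf 0$ and $\rr_j=\e_0$. \hfill$\Box$

\head{Proof of Theorem 3}

With $t_+=\max\{t,0\}$ we have
\[
\eta\pi_i^2=\frac{(\eta-z_iu_1)_+^2}{4\eta},\qquad
\eta\pi_i(1-\pi_i)=\frac{(\eta^2-z_i^2u_1^2)_+}{4\eta}.
\]
On the given interval both expressions are continuous and nondecreasing in $\eta$, and strictly increasing for $i=0$. Moreover $\eta\pi_0^2$ tends to $q_0$ at the upper endpoint. Since $\pi_i\le\pi_0$ and $q_i\ge q_0$, all $V_i$ are positive. The left side of \eqref{eta} thus increases strictly from $0$ to $\infty$, and there is exactly one root.

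For every $i\in I$ we have $\pi_iz_iu_1=\eta\pi_i(1-2\pi_i)$. So $K+1$ times the total weight of $\x_i$ and $\x_i+\x_1$ equals
\[
V_i(q_i+\pi_iz_iu_1)=1+\eta V_i\pi_i(1-\pi_i).
\]
By \eqref{eta} these $K$ numbers sum to $K+1$. Hence $\xi_1$ is a design.

As in the analysis of covariance, pass to the regression functions
\[
\alpha_i=x_i\quad(i\ge2),\qquad\alpha_0=1-\sum_{i\ge2}x_i,\qquad\rho=x_1-\sum_{i\in I}\pi_i\alpha_i .
\]
The items $\x_i$ and $\x_i+\x_1$ have $v$-weights $V_i(1-\pi_i)$ and $V_i\pi_i$. In the new basis $\A$ is therefore diagonal, with entries $V_i$ and, by \eqref{eta}, $1/\eta$. Consequently
\[
P=\sum_{i\in I}\alpha_i^2\,(q_i-\eta\pi_i^2)+\eta\rho^2 .
\]
At $\x_i$ this equals $q_i$. At $\x_i+\x_1$ it equals
\[
q_i+\eta(1-2\pi_i)=q_i+\min\{\eta,z_iu_1\}\le q(\x_i+\x_1),
\]
with equality for $i=0$ because $\eta>u_1$. So $g_0=g_1=\dots=g_K=0$, and $g_{1j}\ge0$ for $j\ge2$.

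At $\x_j+\x_k$ with $2\le j<k$, the value of $P$ is the left side of \eqref{star}. Thus \eqref{star} says $g_{jk}\ge0$ and is necessary for optimality. By \eqref{interp} it is also sufficient. The last assertion follows because $0\le\pi_j,\pi_k\le\pi_0$. \hfill$\Box$

\head{Proof of Theorem 4}

(a) We use a convexity argument in the spirit of Elfving (1952). Suppose $S$ is a support point of an optimal design with $s=|S|\ge4+3/\sqrt\gamma$. The identity $(s-1)\f_S=\sum_{k\in S}\f_{S\setminus\{k\}}-\e_0$ and the triangle inequality give
\[
(s-1)\sqrt{q(S)}\le\sum_{k\in S}\sqrt{q(S\setminus\{k\})}+\sqrt{q_0}.
\]
By concavity of the square root,
\[
\sqrt{q(S\setminus\{k\})}\le\sqrt{q(S)}-\frac{z^S(1-1/z_k)}{2\sqrt{q(S)}} .
\]
Put $\tau=q_0/z^S$, so that $q(S)/z^S\le1+\tau$. The two inequalities combine to
\begin{equation}\label{size}
\sum_{k\in S}(1-1/z_k)\le2(1+\tau)+2\sqrt{\tau(1+\tau)} .
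\end{equation}
All but at most one of the $u_k$ are at least $\sqrt\gamma$. So the left side is at least $(s-1)\sqrt\gamma/(1+\sqrt\gamma)\ge3$. On the other hand $(s-2)\sqrt\gamma\ge3$, whence
\[
z^S\ge\binom s2\gamma q_0+\binom s3(\gamma q_0)^{3/2}\ge\Bigl(\frac92+\frac{27}6\Bigr)q_0=9q_0 .
\]
Thus $\tau\le1/9$, and the right side of \eqref{size} is at most $(20+2\sqrt{10})/9<3$. This is a contradiction.

For the remaining parts put $z=1+\sqrt\gamma$ and $\mu_i=\sum_Sv_S|S|^i$. Suppose $\A$ is invariant under permutations of the features. On the contrasts among $\e_1,\dots,\e_K$ it acts as the scalar $(K\mu_1-\mu_2)/(K(K-1))$. On the span of $\e_0$ and $K^{-1/2}\sum_{k\ge1}\e_k$ it has diagonal entries $\mu_0$ and $\mu_2/K$, and off-diagonal entry $\mu_1/\sqrt K$. For $|S|=s$ this gives
\begin{equation}\label{sym}
P(S)=\frac{\mu_2-2\mu_1s+\mu_0s^2}{\mu_0\mu_2-\mu_1^2}+\frac{(K-1)\,s(K-s)}{K\mu_1-\mu_2},
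\end{equation}
and both terms are nonnegative.

(b) Let $m$ be the largest integer below $1/\sqrt\gamma$. Suppose an optimal design uses only items with at most $m$ features. Then $m\ge1$, since its matrix $\A$ is nonsingular. This matrix is permutation invariant by uniqueness, so \eqref{sym} applies. Since $z<(m+1)/m$, the sequence $r/z^r$ increases for $0\le r\le m$. Hence $\mu_1\le(K+1)m/z^m$. For $|S|=m+1$ the second term in \eqref{sym} now gives
\[
P(S)\ge\frac{(K-1)(K-m-1)}{K(K+1)}\cdot\frac{m+1}{m}\,z^m .
\]
For large $K$ this exceeds $z^{m+1}=q(S)$, contrary to optimality.

(c) Give weight $1/(K+1)$ to the basic item, and spread the rest uniformly over all two-feature items. By \eqref{sym},
\[
P(S)=\Bigl(1-\frac s2\Bigr)^2+z^2\Bigl(\frac{s^2}{4K}+\frac{(K-1)\,s(K-s)}{2K(K-2)}\Bigr).
\]
Thus $g(S)=0$ for $s=0$ and $s=2$. As $K\to\infty$,
\begin{align*}
g(S)&\to z-\tfrac14-\tfrac12z^2=\tfrac14(1-2\gamma)>0&&\text{for }s=1,\\
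g(S)&\to z^3-\tfrac14-\tfrac32z^2=\tfrac14(6\gamma+4\gamma^{3/2}-3)<0&&\text{for }s=3 .
\end{align*}
For large $K$ this design satisfies \eqref{kw} for all $|\x|\le2$ but is not optimal. By the last paragraph of Section 3, no optimal design can then be supported on items with at most two features. \hfill$\Box$

\section*{References}
\begin{description}
\item Doebler, A., \& Holling, H. (2016). A processing speed test based on rule-based item generation: An analysis with the Rasch Poisson counts model. \textit{Learning and Individual Differences, 52}, 121--128.
\item Elfving, G. (1952). Optimum allocation in linear regression theory. \textit{Annals of Mathematical Statistics, 23}, 255--262.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2013). Optimal design for count data with binary predictors in item response theory. In \textit{mODa 10 -- Advances in Model-Oriented Design and Analysis} (pp.\ 117--124). Springer.
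\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2015). Poisson model with three binary predictors: When are saturated designs optimal? In \textit{Stochastic Models, Statistics and Their Applications} (pp.\ 75--81). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2016). Optimal design for the Rasch Poisson-Gamma model. In \textit{mODa 11 -- Advances in Model-Oriented Design and Analysis} (pp.\ 133--141). Springer.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2018). D-optimal design for the Rasch counts model with multiple binary predictors. arXiv:1810.03893.
\item Harman, R., \& Pronzato, L. (2007). Improvements on removing nonoptimal support points in D-optimum design algorithms. \textit{Statistics \& Probability Letters, 77}, 90--94.
\item Kahle, T., Oelbermann, K.-F., \& Schwabe, R. (2016). Algebraic geometry of Poisson regression. \textit{Journal of Algebraic Statistics, 7}, 29--44.
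\item Kiefer, J., \& Wolfowitz, J. (1960). The equivalence of two extremum problems. \textit{Canadian Journal of Mathematics, 12}, 363--366.
\item Rasch, G. (1960). \textit{Probabilistic Models for Some Intelligence and Attainment Tests}. Copenhagen: Danish Institute for Educational Research.
\item Russell, K. G., Woods, D. C., Lewis, S. M., \& Eccleston, J. A. (2009). D-optimal designs for Poisson regression models. \textit{Statistica Sinica, 19}, 721--730.
\item Schmidt, D., \& Schwabe, R. (2017). Optimal design for multiple regression with information driven by the linear predictor. \textit{Statistica Sinica, 27}, 1371--1384.
\item Silvey, S. D. (1980). \textit{Optimal Design}. London: Chapman \& Hall.
\item Tong, L., Volkmer, H. W., \& Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. \textit{Electronic Journal of Statistics, 8}, 1322--1344.
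\item Verhelst, N. D., \& Kamphuis, F. H. (2009). A Poisson-Gamma model for speed tests. Measurement and Research Department Reports 2009-2. Arnhem: Cito.
\item Yang, J., \& Mandal, A. (2015). D-optimal factorial designs under generalized linear models. \textit{Communications in Statistics -- Simulation and Computation, 44}, 2264--2277.
\end{description}

\end{document}
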